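\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{The Logarithmic Query Overhead of Submodular Maximization\\ over Sliding Windows with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Representative subset selection over a sliding window of size $W$ can be modeled as monotone submodular maximization under $d$ knapsack constraints. Existing frameworks handle expiry by testing each new element against many candidate solutions. In an append-only stream with a cardinality constraint, by contrast, two function calls per element give a constant approximation. We prove that sliding windows have an unavoidable overhead in the value-oracle model where only stored elements can be queried. For a cardinality bound $k\ge\mathrm{poly}(\alpha)$, every randomized $\frac1\alpha$-approximation that stores $m\le W/k^2$ elements makes $\Omega(\frac{\log k}{\alpha^2\log\alpha})$ amortized calls per update, even if all singletons have the same utility. We then give a deterministic framework, \textsc{KnapReplay}, that matches this bound for constant factors. Suppose that costs are at least $\gamma$ and that positive singleton utilities lie within a factor $\Phi$ of each other. For fixed $d$, fixed $\alpha>2d+4$, and $m$ at least a constant times $\gamma^{-1}\log(\Phi/\gamma)$, the optimal number of calls per update is
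\[
\Theta\big(\log\min\{1/\gamma,\;W/m\}\big)
\]
once this minimum exceeds a constant. Finally, for a cardinality constraint, the same memory requirement and $W\ge k^2m$, the best factor attainable with a constant number of calls per update lies between $\Omega(\sqrt{\log k/\log\log k})$ and $\bigO(\sqrt{\log k})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many applications summarize a fast stream by a small set of recent elements. Wang, Li and Tan~\cite{WLT} formulate this task as maximizing a monotone submodular function subject to $d$ knapsack constraints (SMDK) over the last $W$ elements. Evaluating the utility function is often the expensive step. The efficiency of an algorithm is therefore measured by its function calls per update and by the number of elements it stores.

The two frameworks of~\cite{WLT} sit at opposite ends of the memory scale. Let $\gamma$ be a lower bound on the normalized costs, and fix $d$ and the accuracy. \textsc{KnapWindow} (KW) stores the whole window and makes $\bigO(\sqrt W\log\gamma^{-1})$ calls per update. \textsc{KnapWindowPlus} (KW$^+$) stores few elements and makes $\bigO(\log\theta\cdot\log\gamma^{-1})$ calls, plus those of its post-processing. Here $\theta$ is the ratio between the utilities of its first and last checkpoints. The small-memory algorithm of Epasto et al.~\cite{ELVZ} for a cardinality constraint also pays a product of two logarithms.

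Two questions arise. First, is any of this overhead necessary? In an append-only stream with a cardinality constraint, one or two calls per element suffice for a constant approximation~\cite{CK,Kuhnle}. The known query lower bounds that apply to every constant factor are at most linear in the input size~\cite{Kuhnle,LFKK,PR25}, so they do not exclude the same performance over a window. Second, what lies between the two frameworks? A system may be able to store a sizable part of the window, and one would like to know how many calls this saves.

In this paper, we answer both questions for constant approximation factors in the value-oracle model. One logarithm is necessary, and one is sufficient. The reason is that an algorithm with limited memory does not know which suffix of the stream it will eventually have to summarize. Suffixes of different lengths can depend on different hidden elements. We build a single submodular function with $\Theta(\log k)$ such time scales, where $k$ is the solution size, and arrange that no call can search two scales at once. In the other direction, we show that a buffer of $B$ elements leaves only $\bigO(\log(W/B))$ scales on which a given element matters.

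We make the following contributions. Throughout, only stored elements can be queried, $\delta$ is an upper bound on the costs, and $\Phi$ is the spread of the positive singleton utilities.
\begin{itemize}
\item We prove that a $\frac1\alpha$-approximation under a cardinality bound $k\ge\mathrm{poly}(\alpha)$ needs $\Omega(\frac{\log k}{\alpha^2\log\alpha})$ amortized calls per update if it stores at most $W/k^2$ elements (Theorem~\ref{thm:lower}). Randomization, calls on infeasible sets and unlimited computation are allowed. This separates sliding windows from append-only streams for arbitrarily large constant factors.
\item We design \textsc{KnapReplay} (KR), whose approximation ratio is arbitrarily close to $\frac{\kappa}{2+d}$, where $\kappa=\max\{1-\delta,\frac12\}$ (Theorem~\ref{thm:upper}). For fixed $d$ and accuracy, it makes $\bigO(\log\min\{1/\gamma,W/B\})$ amortized calls and stores $B+\bigO(\gamma^{-1}\log(\Phi/\gamma))$ elements. Its ratio lies between the $\frac{\kappa}{2+2d}$ of KW$^+$ and the $\frac{\kappa}{1+d}$ of KW.
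\item We conclude that $\Theta(\log\min\{1/\gamma,W/m\})$ calls are optimal with memory $m$, for fixed $d$ and fixed $\alpha>2d+4$. This holds when $m$ is at least a constant times $\gamma^{-1}\log(\Phi/\gamma)$ and the minimum exceeds a constant (Corollary~\ref{cor:tight}).
\item For a cardinality constraint and $\alpha=\bigO(k)$, we show that $\bigO(\alpha^{-2}\log k)$ expected calls suffice with $\bigO(k\log(k\Phi))$ memory, once $\alpha$ exceeds a constant (Theorem~\ref{thm:large}). Hence the dependence on $\alpha$ in the lower bound is correct up to the factor $\log\alpha$.
\end{itemize}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} presents KR and its consequences. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} closes with open questions.

\section{Problem Formulation}\label{sec:problem}

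This section defines SMDK over sliding windows and the resources that we count. It then explains the main obstacle to a lower bound.

\textbf{Stream \& Utility.}
Elements $v_1,v_2,\ldots$ arrive one at a time. At time $t$ the last $\min\{t,W\}$ of them are \emph{active} and form the window $A_t$. The utility $f$ is monotone and submodular with $f(\emptyset)=0$, and $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$. Let $f_{\min}$ and $f_{\max}$ be the smallest and largest positive singleton utilities in the stream, and let $\Phi=f_{\max}/f_{\min}$. We use subadditivity and two other standard consequences of submodularity.
\begin{itemize}
\item[(S1)] For all sets $O$ and $Z$, we have $f(O)\le f(Z)+\sum_{v\in O\setminus Z}\Delta_f(v|Z)$.
\item[(S2)] Let $x_i=\Delta_f(u_i|\{u_1,\ldots,u_{i-1}\})$ for a sequence $u_1,u_2,\ldots$. Then $f(\{u_i:i\in J\})\ge\sum_{i\in J}x_i$ for every finite index set $J$.
\end{itemize}

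\textbf{Knapsack Constraints.}
Each element has costs $c_1(v),\ldots,c_d(v)\in[\gamma,\delta]\subseteq(0,1]$. A set $S$ is \emph{feasible} if $\sum_{v\in S}c_j(v)\le1$ for every $j$. The largest utility of a feasible subset of $A_t$ is $\OPT_t$. If all costs equal $1/k$, we obtain the cardinality constraint $|S|\le k$ for any $d$. Write $c(v)=\max_jc_j(v)$ and $c(S)=\sum_{v\in S}c(v)$. Singletons and sets with $c(S)\le1$ are feasible. Every feasible set has $c(S)\le d$ and $|S|\le1/\gamma$.

\textbf{Memory \& Update Cost.}
An algorithm learns the timestamp and the costs of an element when it arrives. It learns about $f$ only through \emph{calls}, each of which returns the exact value $f(S)$ for one set $S$.

\begin{definition}[Memory, Factor \& Update Cost]\label{def:model}
An algorithm has \emph{memory} $m$ if it holds at most $m$ elements at any moment, never recovers a discarded element, and uses only held elements in its calls and outputs. It has \emph{factor} $\alpha$, or \emph{ratio} $1/\alpha$, if on every fixed stream and at every time $t$ it outputs a feasible $S_t\subseteq A_t$ with $\E f(S_t)\ge\OPT_t/\alpha$. It has \emph{update cost} $q$ if, on every stream and for every $n\ge W$, it makes at most $qn$ calls in expectation during the first $n$ updates.
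\end{definition}

Calls may involve infeasible sets and expired elements. We do not limit computation or the storage of other information, such as past answers. KW, KW$^+$ and the algorithms of~\cite{CK,ELVZ,Kuhnle} fit this model. Inside asymptotic notation, $\log x$ stands for $\max\{1,\log_2x\}$.

\begin{example}\label{ex:key}
Let $I$ be a set of $T$ elements with one hidden \emph{key} $z$, let $a\ge2$ be an integer, and consider
\[
S\mapsto\min\{1,\;|S\cap I|/a+\ind{z\in S}\}.
\]
The key alone is worth as much as $a$ other elements. A call containing $a$ or more elements of $I$ says nothing about $z$, so finding it takes $\Omega(T/a)$ calls. Up to scaling, this function is due to Kuhnle~\cite{Kuhnle}.
\end{example}

\textbf{Challenges of a Superconstant Lower Bound.}
Example~\ref{ex:key} forces less than one call per element. A natural attempt is to add up copies of it on many time scales. But an exact call on a singleton then reveals every scale on which that element is a key. We must make the searches on different scales exclude one another while keeping the function submodular.

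\section{The Lower Bound}\label{sec:lower}

In this section, we organize the stream into a hierarchy of intervals, each with its own key. The key of an interval is visible only to a call that contains few elements of the interval and many elements of its parent. Along a chain of nested intervals, this can happen on only one level. Section~\ref{subsec:instance} gives the construction, and Section~\ref{subsec:lower-analysis} analyzes it.

\subsection{The Hard Instance}\label{subsec:instance}

\textbf{Parameters.}
Given $\alpha\ge1$, put
\[
a=\lceil64\alpha\rceil,\qquad\omega=2a^3,\qquad b=a\omega=2a^4.
\]
Assume $k\ge b$ and $W\ge k^2m$, and let $L=\lfloor\log_bk\rfloor\ge1$. For $1\le j\le L+1$, level $j$ has length $T_j=amb^{j-1}$ and weight $w_j=\omega^j$. Since $b^L\le k$,
\begin{equation}\label{eq:params}
kT_L\le k^2m\le W
\qquad\text{and}\qquad
w_{L+1}\le\frac{kw_1}{a}.
\end{equation}

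\textbf{Intervals \& Keys.}
Cut the sequence $v_1,v_2,\ldots$ into consecutive \emph{level-$j$ intervals} of $T_j$ elements each. An interval $I$ of level $j\le L$ is one of the $b$ children of a level-$(j+1)$ interval $I^+$. It has a key $z_I$, chosen uniformly from $I$ and independently of all other keys. The ground set also contains a supply of \emph{fillers}, which belong to no interval. All costs are $1/k$.

\textbf{The Utility Function.}
For integers $x\ge0$, define
\[
p(x)=\min\{x/a,1\},\qquad h(x)=\frac1{a^2}\sum_{i=0}^{x-1}\max\{a-i,0\}.
\]
Then $h(x)\le p(x)$ and $h(1)=p(1)=1/a$. For a finite set $S$, write $n_I=|S\cap I|$. The \emph{bonus} of an interval $I$ of level at most $L$ is
\[
\beta_I(S)=\ind{z_I\in S}\cdot(1-p(n_I)).
\]
Thus $p(n_I)+\beta_I(S)$ is the function of Example~\ref{ex:key}. For an interval $P$ of level $j+1$, where $1\le j\le L$, let
\begin{equation}\label{eq:FP}
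F_P(S)=w_{j+1}\,h(n_P)+w_j\sum_{I:\,I^+=P}\Big(p(n_I)+\ind{n_P\ge a}\cdot\beta_I(S)\Big).
\end{equation}
Finally, with $\sigma=\frac1a\sum_{j=1}^L(w_j+w_{j+1})$, define
\[
f(S)=\sum_PF_P(S)+\sigma\cdot\ind{S\text{ contains a filler}}.
\]
Every singleton has utility $\sigma$, and $\sigma\le4w_{L+1}/a\le w_{L+1}$. The key $z_I$ affects $f(S)$ only when
\begin{equation}\label{eq:visible}
z_I\in S\qquad\text{and}\qquad n_I<a\le n_{I^+}.
\end{equation}
The indicator $\ind{n_P\ge a}$ in~\eqref{eq:FP} hides the bonus from small calls. By itself it would violate submodularity, and the term $h(n_P)$ repairs this.

\subsection{Theoretical Analysis}\label{subsec:lower-analysis}

The analysis has three steps. We first check that $f$ is a valid utility function (Lemma~\ref{lm:submodular}). We then show that, for each level, there are windows on which a good solution must contain many keys of that level (Lemma~\ref{lm:segment}). Next, we show that keeping a key requires searching for it while its interval arrives (Lemma~\ref{lm:probe}). Theorem~\ref{thm:lower} adds up the costs of these searches.

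\begin{lemma}\label{lm:submodular}
For every choice of keys, $f$ is monotone and submodular. This remains true if any one bonus $\beta_I$ is replaced by zero.
\end{lemma}
\begin{proof}
The filler term is monotone and submodular, so it suffices to consider one $F_P$. This function depends only on $S\cap P$. Write
\[
\frac{F_P(S)}{w_j}=\sum_{I:\,I^+=P}\big(p(n_I)+\beta_I(S)\big)+R(S),
\]
where
\[
R(S)=\omega h(n_P)-D(S),\qquad D(S)=\ind{n_P<a}\sum_{I:\,I^+=P}\beta_I(S).
\]
With or without its bonus, each term $p(n_I)+\beta_I(S)$ is the minimum of $1$ and a nonnegative additive function. It is therefore monotone and submodular. Each nonzero bonus is at most $1$ and needs its own element of $S\cap P$, so $0\le D(S)\le a$.

It remains to treat $R$. Take distinct $u,u'\in P\setminus S$ and put $x=|S\cap P|$. We must show that
\[
R_1=R(S\cup\{u\})-R(S)\ge0
\]
and
\[
R_2=R(S\cup\{u,u'\})-R(S\cup\{u\})-R(S\cup\{u'\})+R(S)\le0.
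\]

\textbf{Case 1:} $x\ge a-1$. Then $D$ vanishes on $S\cup\{u\}$, $S\cup\{u'\}$ and $S\cup\{u,u'\}$. Since $h$ is nondecreasing and concave, $R_1\ge D(S)\ge0$ and $R_2\le-D(S)\le0$.

\textbf{Case 2:} $x\le a-2$. Then $h(x+1)-h(x)\ge2/a^2$ and $h(x+2)-2h(x+1)+h(x)=-1/a^2$. Hence
\[
R_1\ge\frac{2\omega}{a^2}-a>0,\qquad R_2\le-\frac{\omega}{a^2}+2a=0.\qedhere
\]
\end{proof}

For $j\le L$, a \emph{level-$j$ segment} is a union of $k$ consecutive level-$j$ intervals. By~\eqref{eq:params}, every segment fits in a window.

\begin{lemma}\label{lm:segment}
Let $Z$ be the set of the $k$ level-$j$ keys of a level-$j$ segment. Then $f(Z)\ge kw_j/2$. Moreover, if $|S|\le k$ and $S$ contains only fillers and elements of the segment, then
\[
f(S)\le w_j\Big(|S\cap Z|+\frac{16k}{a}\Big).
\]
\end{lemma}
\begin{proof}
Consider the level-$(j+1)$ intervals that meet the segment. Each of them, except possibly the first and the last, contains $b\ge a$ elements of $Z$. So at least $k-2a\ge k/2$ level-$j$ intervals $I$ of the segment satisfy $|Z\cap I^+|\ge a$. Each contributes exactly $w_j$ to $f(Z)$ through the sum in~\eqref{eq:FP}. All other terms are nonnegative, which proves the first claim.

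For the second claim, group the terms of $f(S)$ by interval, and set $\beta_I=0$ on level $L+1$. Since $h\le p$, an interval $I$ of level $i$ contributes at most $w_i(2p(n_I)+\beta_I(S))$. This is at most $2w_i$, and it is zero if $S\cap I=\emptyset$. We bound four groups of terms.
\begin{itemize}
\item On each level $i<j$, the set $S$ meets at most $k$ intervals. These levels contribute at most
\[
2k\sum_{i<j}w_i\le\frac{4kw_j}{\omega}\le\frac{kw_j}{a}.
\]
\item Level $j$ contributes at most $w_j(2k/a+|S\cap Z|)$.
\item On each level $i>j$, the segment meets at most $kb^{j-i}+2$ intervals. By $\omega/b=1/a$ and~\eqref{eq:params}, these levels contribute at most
\[
2kw_j\sum_{r\ge1}a^{-r}+4\sum_{i\le L+1}w_i\le\frac{4kw_j}{a}+8w_{L+1}\le\frac{12kw_j}{a}.
\]
\item The fillers contribute at most $\sigma\le w_{L+1}\le kw_j/a$.
\end{itemize}
The sum of these four bounds is the claimed bound.
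\end{proof}

Now fix an algorithm with memory $m$ and an integer $n\ge W$. The \emph{main run} is its execution on $v_1,\ldots,v_n$, with no fillers. Let $I\subseteq\{v_1,\ldots,v_n\}$ be an interval of level at most $L$. A call $f(S)$ \emph{probes $u$ for $I$} if
\begin{itemize}
\item it is made during the update for an element of $I$, and
\item $u\in S\cap I$ and $n_I<a\le n_{I^+}$.
\end{itemize}
Let $Y_I$ be the number of distinct elements probed for $I$ in the main run. We say that $I$ is \emph{solved} if the algorithm holds $z_I$ after the update for the last element of $I$. Probabilities are over the keys and the coins of the algorithm.

\begin{lemma}\label{lm:probe}
For an interval $I$ of level $j$, we have $\Pr[I\text{ is solved}]\le2(\E Y_I+m)/T_j$.
\end{lemma}
\begin{proof}
Condition on the coins and on all keys other than $z_I$. Consider the \emph{null run}, in which $\beta_I$ is replaced by zero. By Lemma~\ref{lm:submodular} this is a run on a valid instance, and it does not depend on $z_I$. List the distinct elements that it probes for $I$ in order of first probe, breaking ties by timestamp. Append any other elements of $I$ that it holds at the end of $I$. Call the resulting list $u_1,\ldots,u_r$.

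No call can contain $z_I$ before $I$ begins. By~\eqref{eq:visible}, the main run therefore agrees with the null run until it issues a call that probes $z_I$ for $I$, or until the end of $I$ if there is no such call.

If $z_I=u_i$ is probed in the null run, then the main run also probes $u_1,\ldots,u_i$, so $Y_I\ge i$. Otherwise the two runs agree through the end of $I$, and $Y_I+m\ge r$. Since $z_I$ is uniform in $I$, the conditional expectation of $Y_I+m$ is at least
\[
\frac1{T_j}\sum_{i=1}^{T_j}\min\{i,r\}\ge\frac1{T_j}\sum_{i=1}^{T_j}\frac{ir}{T_j}\ge\frac r2.
\]
If $z_I$ is not on the list, the runs agree and $I$ is not solved. So the conditional probability that $I$ is solved is at most $r/T_j$. Combine the two bounds and remove the conditioning.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$, $a=\lceil64\alpha\rceil$ and $b=2a^4$, and suppose that $k\ge b$ and $W\ge k^2m$. Every randomized algorithm with memory $m$ and factor $\alpha$ for the constraint $|S|\le k$ has update cost at least
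\[
\frac{\lfloor\log_bk\rfloor}{32\alpha a}=\Omega\Big(\frac{\log k}{\alpha^2\log\alpha}\Big).
\]
This holds even on instances in which all singletons have the same utility.
\end{theorem}
\begin{proof}
Fix $j\le L$ and a level-$j$ segment $\{v_x,\ldots,v_y\}$ with $y\le n$. Let $Z$ be its set of level-$j$ keys. Run the algorithm, with the same function $f$, on $v_1,\ldots,v_y$ followed by fillers up to time $t=x+W-1$. The window $A_t$ then consists of the segment and fillers. Apply the approximation guarantee for each choice of keys and take the average. Lemma~\ref{lm:segment} gives
\[
\E|S_t\cap Z|\ge\frac{k}{2\alpha}-\frac{16k}{a}\ge\frac{k}{4\alpha}.
\]
Up to time $y$, this execution is the main run. A key in $S_t$ must have been held at the end of its interval, because discarded elements cannot be recovered. Hence, in expectation, at least $k/(4\alpha)$ of the $k$ level-$j$ intervals of the segment are solved in the main run.

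Since $kT_j\le W\le n$, we can choose disjoint level-$j$ segments that cover at least half of $v_1,\ldots,v_n$. Let $N$ be the number of level-$j$ intervals in them, so that $NT_j\ge n/2$. Sum Lemma~\ref{lm:probe} over these intervals. Using $m\le T_j/a\le T_j/(16\alpha)$, we obtain
\begin{equation}\label{eq:level}
\sum_{I\text{ of level }j}\E Y_I\ge\frac{NT_j}{8\alpha}-Nm\ge\frac{NT_j}{16\alpha}\ge\frac{n}{32\alpha}.
\end{equation}

Now consider one call $f(S)$ of the main run. Let $I_1\subset\cdots\subset I_{L+1}$ be the intervals containing the newest element. The call can probe only for these intervals. Since $n_{I_1}\le\cdots\le n_{I_{L+1}}$, at most one index $j$ satisfies $n_{I_j}<a\le n_{I_{j+1}}$. For that index, fewer than $a$ elements are probed. So if the main run makes $Q$ calls, then $\sum_IY_I\le aQ$, where the sum is over all levels.

Summing~\eqref{eq:level} over $j=1,\ldots,L$ gives $\E Q\ge Ln/(32\alpha a)$. Some fixed choice of keys attains at least this expectation.
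\end{proof}

\section{The KnapReplay Framework}\label{sec:upper}

Theorem~\ref{thm:lower} leaves room for a single logarithm, and for less when the memory is close to $W$. In this section, we present KR, which attains both bounds.

KR keeps one candidate for each estimate $\phi$ of the achievable utility. A candidate grows by a threshold rule and restarts when its utility would reach $\phi$. The stream is cut into \emph{blocks} of $B$ elements, and a cheap scan of each block determines which candidates need to see each element. Section~\ref{subsec:kr} describes the algorithm, and Section~\ref{subsec:kr-analysis} analyzes it. Section~\ref{subsec:discussion} treats large approximation factors.

\subsection{The KnapReplay Algorithm}\label{subsec:kr}

The parameters are an integer $B\in[1,W]$ and $\lambda\in(0,1/3)$. A window meets at most $M=\lceil W/B\rceil+1$ blocks. Let $H=(1+d)M/\lambda$.

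\textbf{The Archive.}
All parts of KR submit solutions to a common archive. A \emph{report} is a feasible set $T$ together with a value $x$ satisfying $0<x\le f(T)$. It goes to slot $\lfloor\log_{1+\lambda}x\rfloor$. Each slot keeps, among the sets reported to it, one whose oldest element is the most recent. The output $S_t$ is the set in the highest slot whose elements are all active, or $\emptyset$ if there is no such slot.

Suppose a subset of $A_t$ has been reported with value $x$ by time $t$. Then the set in its slot is also active, so
\begin{equation}\label{eq:archive}
f(S_t)\ge x/(1+\lambda).
\end{equation}

\textbf{Scans.}
A scan applies the rule of \textsc{QuickStream}~\cite{Kuhnle} with costs, as in~\cite{LFKK}. It starts with $G=\emptyset$, reads elements in a given order, and adds $u$ to $G$ if $\Delta_f(u|G)>c(u)f(G)$. The \emph{score} $\mu(u)$ is the value $f(G)$ just after $u$ has been read. If $\mu(u)>0$, the scan reports a subset of $G$ with value $\mu(u)/4$, chosen as in Lemma~\ref{lm:scan} below.

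Each block is scanned forward as it arrives and backward once it is complete. Every scan starts from an empty set.

\textbf{Candidates \& Replay.}
For each $\phi=(1+\lambda)^i$ with $i\in\mathbb Z$, there is a candidate $C_\phi$, initially empty. Only nonempty candidates are stored, together with their utilities. An element is first offered to the candidates using its forward score. When its block is complete, KR undoes the block's effect on the candidates and offers its elements again, in arrival order, using their backward scores. Reports are never undone. Algorithm~\ref{alg:kr} gives the details.

\begin{algorithm}[t]
\caption{\textsc{KnapReplay}}\label{alg:kr}
\begin{algorithmic}[1]
\Require A stream $v_1,v_2,\ldots$, the window size $W$, parameters $B$ and $\lambda$
\Ensure A solution $S_t$ at every time $t$
\For{$t\gets1,2,\ldots$}
  \If{$v_t$ begins a block}
    \State Save a copy of the candidates and start a forward scan
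  \EndIf
  \State Buffer $v_t$, and report $\{v_t\}$ with value $f(\{v_t\})$ if this is positive
  \State Let the forward scan read $v_t$, and call \textsc{Offer}$(v_t,\mu(v_t))$
  \If{$v_t$ ends a block}
    \State Scan the block backward, replacing the score of each of its elements
    \State Restore the candidates from the saved copy
    \State \textbf{for all} $v$ in the block, in arrival order, \textbf{do} \textsc{Offer}$(v,\mu(v))$
    \State Empty the buffer
  \EndIf
  \State Output $S_t$ from the archive
\EndFor
\Procedure{Offer}{$v,\mu$}
  \ForAll{$\phi$ with $f(\{v\})<\phi\le f(\{v\})/c(v)$ and $\mu/4<\phi\le H\mu$}\label{line:range}
    \If{$\Delta_f(v|C_\phi)\ge\phi\,c(v)$}
      \If{$f(C_\phi\cup\{v\})<\phi$}
        \State $C_\phi\gets C_\phi\cup\{v\}$
      \Else\Comment{$v$ \emph{closes} $C_\phi$}
        \State \textbf{if} $c(C_\phi\cup\{v\})\le1$ \textbf{then} report $C_\phi\cup\{v\}$ with its utility
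        \State \textbf{else} report the better of $C_\phi$ and $\{v\}$ with its utility
        \State $C_\phi\gets\{v\}$
      \EndIf
    \EndIf
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{subsec:kr-analysis}

We first show that a score estimates the optimum of the elements scanned so far (Lemma~\ref{lm:scan}). We then show that closing a candidate produces a good solution (Lemma~\ref{lm:close}). Theorem~\ref{thm:upper} follows because the elements that a candidate skips contribute little. Recall that $\kappa=\max\{1-\delta,\frac12\}$.

\begin{lemma}\label{lm:scan}
Consider a scan just after it reads $u$. Every feasible set of elements read so far has utility at most $(1+d)\mu(u)$. A feasible subset of $G$ with utility at least $\mu(u)/4$ can be found without further calls.
\end{lemma}
\begin{proof}
The set $G$ only grows. So every rejected element $v$ satisfies $\Delta_f(v|G)\le c(v)\mu(u)$. For a feasible set $O$ of scanned elements, (S1) gives $f(O)\le\mu(u)+c(O)\mu(u)\le(1+d)\mu(u)$.

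If $c(G)\le1$, then $G$ itself proves the second claim. Otherwise let $G'$ be the shortest suffix of $G$, in insertion order, with $c(G')>1$. Inserting $v$ multiplies the utility by at least $1+c(v)$, and $\prod_{v\in G'}(1+c(v))>2$. Therefore $f(G\setminus G')\le\mu(u)/2$, and the recorded gains of the elements of $G'$ sum to at least $\mu(u)/2$. Split $G'$ into its first element and the rest. Both parts are feasible, and one has recorded gains summing to at least $\mu(u)/4$. By (S2), this sum is a lower bound on its utility.
\end{proof}

\begin{lemma}\label{lm:close}
Every candidate satisfies $\phi\,c(C_\phi)\le f(C_\phi)<\phi$. When $C_\phi$ is closed, the reported set is feasible and has utility at least $\kappa\phi$.
\end{lemma}
\begin{proof}
The inequalities hold for the empty set and are preserved by insertions. They hold after a restart by the first condition in Line~\ref{line:range}. In particular, $c(C_\phi)<1$, so every reported set is feasible.

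Suppose that $v$ closes $C_\phi$, so that $f(C_\phi\cup\{v\})\ge\phi$. If this union is reported, we are done. Otherwise $c(C_\phi)>1-\delta$, which gives $f(C_\phi)\ge(1-\delta)\phi$. Subadditivity also gives $\max\{f(C_\phi),f(\{v\})\}\ge\phi/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every integer $B\in[1,W]$ and every $\lambda\in(0,1/3)$, KR deterministically outputs a feasible $S_t\subseteq A_t$ with
\[
f(S_t)\ge\frac{(1-3\lambda)\kappa}{2+d}\cdot\OPT_t
\]
at all times. Its update cost is $\bigO\big(\frac1\lambda\log\min\{\frac1\gamma,\frac{dW}{\lambda B}\}\big)$, and its memory is $B+\bigO\big(\frac1{\lambda\gamma}\log\frac\Phi\gamma\big)$.
\end{theorem}
\begin{proof}
Fix a time $t$ with $\OPT_t>0$ and an optimal solution $O$. Let $\mu(v)$ be the backward score of $v$ if its block is complete, and the forward score otherwise. We make two observations.

First, the current candidates are the result of offering $v_1,\ldots,v_t$ once each, in order, with these scores. Every report of this sequence of offers has been made. Below, we refer only to this sequence.

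Second, if $v$ is active, then so is every element read before it by the scan that defines $\mu(v)$. In a backward scan, those elements are newer than $v$. In a forward scan, they belong to the incomplete block, which has fewer than $B\le W$ elements.

Let $\phi$ be the largest power of $1+\lambda$ with $\phi\le\OPT_t/(2+d+\lambda)$. We claim that some subset of $A_t$ has been reported with value at least $\kappa\phi$. Suppose not. The singleton reports and the scan reports then show that every active $v$ has $f(\{v\})<\phi$ and $\mu(v)<4\phi$. Call an active element \emph{faint} if $H\mu(v)<\phi$, and let $O_1$ be the set of faint elements of $O$.

\textbf{Faint elements.} Consider a block that meets $O_1$, and let $u$ be its last element of $O_1$ in scan order. By Lemma~\ref{lm:scan}, the part of $O_1$ in this block has utility at most
\[
(1+d)\mu(u)<\frac{(1+d)\phi}{H}=\frac{\lambda\phi}{M}.
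\]
At most $M$ blocks meet the window, so $f(O_1)\le\lambda\phi$.

\textbf{Other elements.} At most one active element closes $C_\phi$. Indeed, if two consecutive closing elements were active, the set reported at the second would be active, contradicting Lemma~\ref{lm:close} and our assumption. Let $Z$ be the current $C_\phi$. If there is an active closing element, add to $Z$ the contents of $C_\phi$ just before that closing. Then $f(Z)<2\phi$.

Take $v\in O\setminus O_1$. If $f(\{v\})<\phi\,c(v)$, then $\Delta_f(v|Z)<\phi\,c(v)$. Otherwise $\phi$ satisfies both conditions in Line~\ref{line:range} for $v$. In this case either $v\in Z$, or $v$ was rejected when the candidate was a subset of $Z$. In every case $\Delta_f(v|Z)<\phi\,c(v)$. By (S1),
\[
\OPT_t\le f(O_1)+f(O\setminus O_1)\le\lambda\phi+f(Z)+\phi\,c(O)<(\lambda+2+d)\phi\le\OPT_t.
\]
This contradiction proves the claim. By~\eqref{eq:archive},
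\[
f(S_t)\ge\frac{\kappa\phi}{1+\lambda}\ge\frac{\kappa\,\OPT_t}{(1+\lambda)^2(2+d+\lambda)}\ge\frac{\kappa\,\OPT_t}{(1+\lambda)^3(2+d)}\ge\frac{(1-3\lambda)\kappa}{2+d}\,\OPT_t.
\]

\textbf{The complexity of KR.} At most $1+\log_{1+\lambda}\min\{1/\gamma,4H\}$ values of $\phi$ satisfy Line~\ref{line:range}, and each costs one call. Every element is offered at most twice. It needs one more call for its singleton utility and one for each of its two scans. Since $H\le3(1+d)W/(\lambda B)$, the bound on the update cost follows.

The set $G$ of a scan lies in the buffer. Every nonempty candidate has $f_{\min}<\phi\le f_{\max}/\gamma$, and every reported value lies in $[f_{\min}/4,f_{\max}/\gamma]$. So there are $\bigO(\lambda^{-1}\log(\Phi/\gamma))$ candidates, saved copies and occupied slots. Each holds at most $1/\gamma$ elements.
\end{proof}

For fixed $d$ and $\lambda$, the choice $B=W$ gives a constant update cost. The choice $B=1$ gives $\bigO(\log\gamma^{-1})$ calls in every update, regardless of the range of the utilities. We can now determine the cost between these extremes.

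\begin{corollary}\label{cor:tight}
Fix $d\ge1$ and $\alpha>2d+4$. There is a constant $C=C(d,\alpha)$ with the following property. Suppose that
\[
m\ge C\gamma^{-1}\log_2(2\Phi/\gamma)\qquad\text{and}\qquad K:=\min\{1/\gamma,\,W/m\}\ge C.
\]
On SMDK instances with costs at least $\gamma$ and singleton spread at most $\Phi$, the smallest update cost of an algorithm with memory $m$ and factor $\alpha$ is $\Theta(\log K)$. The implied constants depend only on $d$ and $\alpha$.
\end{corollary}
\begin{proof}
For the upper bound, choose $\lambda$ with $(1-3\lambda)/(2d+4)\ge1/\alpha$, and apply Theorem~\ref{thm:upper} with $B=\lceil m/2\rceil$. For the lower bound, apply Theorem~\ref{thm:lower} with $k=\lfloor\sqrt K\rfloor$. Then $k^2m\le W$, and $k\ge b$ if $C$ is large enough. The hard instances have all costs equal to $1/k\ge\gamma$ and singleton spread $1$.
\end{proof}

\subsection{Discussion}\label{subsec:discussion}

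The lower bound decreases roughly as $\alpha^{-2}$. We show that this is the right rate for a cardinality constraint. One factor of $\alpha$ is saved by treating several elements as one, as in~\cite{Kuhnle}. The other is saved by subsampling the stream, an idea used in~\cite{FKK}.

\begin{theorem}\label{thm:large}
For the constraint $|S|\le k$ and every integer $s$ with $1\le s\le k/4$, there is a randomized algorithm with factor $592s$, memory $\bigO(k\log(k\Phi))$ and update cost $\bigO(s^{-2}\log k)$.
\end{theorem}
\begin{proof}
Sample each element independently with probability $\rho=1/(8s)$. Group the sampled elements into consecutive \emph{bundles} of $s$ elements. A bundle is active if all its members are active, and the utility of a family of bundles is the utility of their union. Let $\ell=\lfloor k/(2s)\rfloor\ge k/(4s)$.

Run KR on the completed bundles with $d=1$, $B=1$, $\lambda=1/6$ and cost $1/\ell$ per bundle. When $B=1$ there is no incomplete block, so the proof of Theorem~\ref{thm:upper} applies to any suffix of at most $W$ bundles. Hence KR is within a factor $12$ of the best utility $U$ of at most $\ell$ active completed bundles. In addition, for each integer $i$, store the latest completed bundle with utility in $[2^i,2^{i+1})$.

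At most one completed bundle $X$ is partly expired. Output the union of the solution of KR, the active members of the unfinished bundle, and the active members of $X$ if $X$ is stored. This set $S_t$ has at most $k/2+2s\le k$ elements. If $X$ has positive utility and is not stored, then a later bundle, which is active, has utility at least $f(X)/2$. In that case $f(X)\le2U\le24f(S_t)$. So in all cases the active part of $X$ has utility at most $24f(S_t)$.

Fix an ordering of an optimal solution $O$. Let $O'$ consist of its first $\ell$ sampled elements, or all of them if there are fewer. This set is covered by at most $\ell$ active completed bundles, the active part of $X$, and the active part of the unfinished bundle. Therefore
\[
f(O')\le(12+24+1)f(S_t)=37f(S_t).
\]
By independence and Markov's inequality, each element of $O$ belongs to $O'$ with probability at least $\rho(1-\rho k/\ell)\ge1/(16s)$. By (S2), $\E f(O')\ge\OPT_t/(16s)$. This gives the factor $37\cdot16s=592s$.

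In expectation, at most $n/(8s^2)$ bundles are completed in $n$ updates, and each costs $\bigO(\log k)$ calls. Positive bundle utilities have spread at most $s\Phi$. So the algorithm stores $\bigO(\ell\log(k\Phi))$ bundles, which contain $\bigO(k\log(k\Phi))$ elements.
\end{proof}

\begin{corollary}\label{cor:constant}
Fix $q>0$. Suppose that $m\ge Ck\log_2(2k\Phi)$ for a sufficiently large absolute constant $C$, and that $W\ge k^2m$. Consider the constraint $|S|\le k$ on instances with singleton spread at most $\Phi$. As $k\to\infty$, the best factor attainable with memory $m$ and update cost $q$ is $\Omega(\sqrt{\log k/\log\log k})$ and $\bigO(\sqrt{\log k})$.
\end{corollary}
\begin{proof}
For the upper bound, take $s=\Theta(\sqrt{(\log k)/q})$ in Theorem~\ref{thm:large}, with a sufficiently large implied constant. For the lower bound, we may assume $\alpha\le\log_2k$. Then $b=\bigO(\log^4k)$, and Theorem~\ref{thm:lower} gives $q\alpha^2=\Omega(\log k/\log\log k)$.
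\end{proof}

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\caption{Bounds for fixed $d$ and $\varepsilon$. The first row is for append-only streams, and the others are for sliding windows. Results of this paper are marked by $^*$. The lower bound requires $\min\{1/\gamma,W/m\}$ to exceed a constant that depends on the ratio.}
\label{tbl:comparison}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Result}&\textbf{Constraint}&\textbf{Ratio}&\textbf{Calls per update}&\textbf{Stored elements}\\\hline
Chakrabarti, Kale~\cite{CK}&cardinality&$\frac14$&$2$&$\bigO(k)$\\\hline
Epasto et al.~\cite{ELVZ}&cardinality&$\frac13-\varepsilon$&$\bigO(\log^2(k\Phi))$&$\bigO(k\log^2(k\Phi))$\\\hline
Epasto et al.~\cite{ELVZ}&cardinality&$\frac12-\varepsilon$&$\bigO(\frac WBk\log(k\Phi))$&$\bigO(B+\frac WBk^2\log(k\Phi))$\\\hline
KW~\cite{WLT}&$d$-knapsack&$\frac{\kappa}{1+d}-\varepsilon$&$\bigO(\sqrt W\log\frac1\gamma)$&$\bigO(W)$\\\hline
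KW$^+$~\cite{WLT}&$d$-knapsack&$\frac{\kappa}{2+2d}-\varepsilon$&$\bigO((\gamma^{-2}+\log\theta)\log\frac1\gamma)$&$\bigO(\frac1\gamma\log\theta\log\frac1\gamma)$\\\hline\hline
\textbf{KR}$^*$&$d$-knapsack&$\frac{\kappa}{2+d}-\varepsilon$&$\bigO(\log\min\{\frac1\gamma,\frac WB\})$&$B+\bigO(\frac1\gamma\log\frac\Phi\gamma)$\\\hline
\textbf{Lower bound}$^*$&$d$-knapsack&any constant&$\Omega(\log\min\{\frac1\gamma,\frac Wm\})$&$m$\\\hline
\end{tabular}
\end{table}

\textbf{Submodular maximization over sliding windows} builds on the model of Datar et al.~\cite{DGIM} and the smooth histograms of Braverman and Ostrovsky~\cite{BO}. Epasto et al.~\cite{ELVZ} and Chen et al.~\cite{CNZ} gave the first algorithms, and Wang et al.~\cite{WLT} treated $d$ knapsacks. Peng and Rubinstein~\cite{PR23} reduce sliding-window problems to incremental ones with polylogarithmic overhead, without aiming at small memory. Table~\ref{tbl:comparison} compares the closest bounds with ours.

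KR uses several ideas from earlier work. Its thresholds follow~\cite{BMKK}, with the maximum cost of an element as in~\cite{WLT}. Covering a window by two threshold solutions parallels the $\frac13$ analysis of~\cite{ELVZ}, and backward passes over buffered blocks appear in the second algorithm of that paper. What KR adds is the use of scan scores to decide which candidates see an element. This is the source of the $\log(W/B)$ bound.

\textbf{Query complexity} has mostly been studied without expiry. Chakrabarti and Kale~\cite{CK} and Kuhnle~\cite{Kuhnle} obtain constant ratios in one pass with a constant number of calls per element. Li et al.~\cite{LFKK} give linear-query algorithms for cardinality and knapsack constraints. For inputs of $n$ elements, Kuhnle proves an $\Omega(n/k)$ lower bound with the function of Example~\ref{ex:key}. Stronger bounds, still at most linear in $n$, appear in~\cite{LFKK,PR25}. Our construction uses Kuhnle's function inside each interval. The hierarchy and the hiding mechanism in~\eqref{eq:FP} are what raise the bound above one call per element.

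\textbf{Hardness in streaming and dynamic models} is known for sufficiently good ratios. Huang et al.~\cite{HKMY} and Feldman et al.~\cite{FNSZ} prove memory lower bounds for append-only streams, and the latter establish the threshold $\frac12$. Chen and Peng~\cite{CP} prove a polynomial lower bound on the update cost of a $(\frac12+\varepsilon)$-approximation under arbitrary insertions and deletions. These results do not constrain ratios below $\frac12$ for a cardinality constraint. We know of no earlier superconstant lower bound on the update cost over sliding windows that holds for every constant ratio.

\section{Conclusion}\label{sec:conclusion}

We studied how many function calls are needed to maintain a representative subset over a sliding window when only stored elements can be queried. Under the conditions of Corollary~\ref{cor:tight}, the answer is $\Theta(\log\min\{1/\gamma,W/m\})$ per update. The lower bound comes from time scales that must be searched separately, and the upper bound is attained by KR. Thus the $\log\theta$ factor in the update cost of KW$^+$ can be removed, but with small memory a factor $\log\gamma^{-1}$ must remain for any algorithm.

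The lower bound is asymptotic, with large constants that we have not optimized. It does not apply to algorithms that read an explicit description of $f$, and it is open whether it holds for coverage or log-determinant utilities. A factor $\log\alpha$ also remains between Theorems~\ref{thm:lower} and~\ref{thm:large}.

\end{document}
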